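# How far is an approximate Bayesian network from an exact one? Exponential bounds for entropies and polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a directed acyclic graph is consistent with a polymatroid, such as the entropy function of a data table, up to an error ε. It is known that every independence statement read from the graph then holds up to ε. We ask whether the polymatroid itself must be close to one that is exactly consistent with the graph, with closeness measured by the largest difference on a set of attributes. We prove that for n attributes the worst-case distance is $2^{\Theta(n)}\varepsilon$. The upper bound holds for all graphs and all polymatroids, though the repaired polymatroid need not be an entropy function. The lower bound is attained by Shannon entropies of finite data tables with large attribute domains. Its graphs have at most two parents per node, and one additional edge would make them exact. In contrast, the distance is at most $n^5\varepsilon$ for polytrees and decomposable networks, and at most ε for linear rank functions and the rough set discernibility measure.

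*Keywords:* Approximate independence; Bayesian networks; Polymatroids; Information inequalities; Stability; Rough sets

## 1. Introduction

A Bayesian network (BN) encodes conditional independence (CI) statements by d-separation in a directed acyclic graph (DAG) [13,16]. A DAG learnt from data is rarely exact. Ślęzak [18] measures its inconsistency using entropy or, more generally, any polymatroid. He shows that a DAG with inconsistency at most ε encodes only CI statements that hold up to ε, and extends this principle to more general degrees of conditional dependence. The polymatroid bound also appears in Kenig's work on approximate implication [11].

This guarantee suggests a simple explanation: perhaps an approximate BN is an exact BN for slightly different values of the entropies. That would matter, because a DAG implies much more than CI statements. It implies data processing inequalities, which compare the relevance of feature sets, and the entropic inequalities used to test causal structures [3]. A nearby exact model would make all of them robust at once. We therefore ask *how much a polymatroid must be changed to turn an ε-approximate BN into an exact one*.

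For each DAG, Hoffman's error bound [7] shows that a change of at most κε suffices for some finite κ. Generic linear programming estimates are, however, doubly exponential in the number n of attributes, like the factor $(2^n)!$ of Kenig and Suciu for implications between CI statements [12]. For premises that do not come from a DAG, some conditional information inequalities have no finite factor [9], and the existence of a factor is undecidable [19]. Stability has also been studied for the Ingleton inequality [5,14], for additivity [10] and for submodularity [4]. We know of no earlier study of the growth of κ for BNs.

Our main result (Theorem 3) is that κ can be exponential in n, even for entropies of actual data tables and for very sparse DAGs. The attribute domains in these tables are large. Theorem 2 gives a singly exponential upper bound for all DAGs, so the worst case is $2^{\Theta(n)}$. The loss-free guarantee of [11,18] therefore does not come from a nearby exact model, and it does not extend to all linear consequences of a DAG (Corollary 1).

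Section 2 recalls approximate BNs. Section 3 states the results, and Section 4 proves the upper bounds. Section 5 derives an inequality implied by a particular DAG. Section 6 constructs data that violate it. Section 7 concludes.

## 2. Approximate Bayesian networks

Let $A$ be a set of $n\ge2$ attributes. We write $XY$ for $X\cup Y$ and identify $a$ with $\{a\}$. For a real function $F$ on the subsets of $A$, with $F(\emptyset)=0$, put

$$F(X|Z)=F(XZ)-F(Z),\qquad F(X;Y|Z)=F(X|Z)-F(X|YZ),\qquad \|F\|=\max_{X\subseteq A}|F(X)|.$$

An empty $Z$ is omitted. The chain rule $F(X;YW|Z)=F(X;W|Z)+F(X;Y|WZ)$ is an identity.

We call $F$ a *polymatroid* if $F(a|S)\ge0$ and $F(a;b|S)\ge0$ for all $S$ and all distinct $a,b\notin S$. The joint entropy $H$ of finite random variables, measured in bits, is a polymatroid. The entropy of a *data table* is that of its empirical distribution. Every finite distribution with rational probabilities comes from a table.

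Let $D$ be a DAG on $A$, and let $\pi(a)$ be the set of parents of $a$. Fix a topological order, and write $S_{<a}$ for the elements of $S$ preceding $a$.

**Definition 1.** The *inconsistency* of $D$ with a polymatroid $F$ is

$$F(D)=\sum_{a\in A}F(a|\pi(a))-F(A)=\sum_{a\in A}F\big(a;A_{<a}\setminus\pi(a)\,\big|\,\pi(a)\big)\ge0. \tag{1}$$

The DAG is an *ε-approximate BN* for $F$ if $F(D)\le\varepsilon$, and an *exact BN* if $F(D)=0$.

A distribution factorizes according to $D$ exactly when $H(D)=0$.

A path is *active* given $Z$ if its non-colliders lie outside $Z$ and each collider lies in $Z$ or has a descendant there. We write $X\perp Y|Z$ if no active path joins $X$ to $Y$, that is, if $Z$ d-separates them.

**Theorem 1** ([18]; see also [11]). *If $F$ is a polymatroid and $X\perp Y|Z$ in $D$, then $F(X;Y|Z)\le F(D)$.*

The relation $\perp$ satisfies the semi-graphoid rules, composition and intersection [16]. We also use the following two properties.

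- **(P1)** If $a\perp b|R$ and $a\perp b|Rc$, then $a\perp c|R$ or $b\perp c|R$. This is weak transitivity [16].
- **(P2)** If $a\perp b|S$ and $P\ni a,b$ is an initial segment of the order, then $a\perp b|S\cap P$. Indeed, a path from $a$ to $b$ that is active given $S\cap P$ lies within $P$, so it is also active given $S$.

## 3. Distance to an exact network

**Definition 2.** The *stability constant* $\kappa(D)$ is the infimum of the numbers $\kappa\ge0$ with the following property: for every polymatroid $F$ there is a polymatroid $G$ such that $G(D)=0$ and $\|F-G\|\le\kappa F(D)$.

We call $D$ a *polytree* if its skeleton is a forest, and *decomposable* if any two parents of a node are adjacent.

**Theorem 2.** *Every DAG on $n$ nodes has $\kappa(D)\le n^42^n$. Polytrees and decomposable DAGs have $\kappa(D)\le n^5$.*

**Theorem 3.** *For every $k\ge1$ there is a DAG $D_k$ on $6k+3$ nodes, each with at most two parents, with the following property. For every $\varepsilon>0$ there is a data table with $H(D_k)\le\varepsilon$ such that every polymatroid $G$ with $G(D_k)\le\varepsilon/100$ satisfies*

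$$\|H-G\|\ge\frac{2^k-1}{120}\,\varepsilon .$$

*Adding one edge to $D_k$ gives an exact BN for this table.*

In particular, the bound applies to the entropy of every distribution that factorizes according to $D_k$, over any finite domains. It also shows that reducing the inconsistency by a fixed factor can already be exponentially expensive. Padding $D_k$ with isolated constant attributes, we obtain

$$\max_{D\text{ on }n\text{ nodes}}\kappa(D)=2^{\Theta(n)}.$$

For a linear form $\ell(F)=\sum_X\lambda_XF(X)$, put $\|\ell\|_1=\sum_X|\lambda_X|$. We say that $D$ *implies* $\ell\ge0$ if $\ell(G)\ge0$ for all polymatroids with $G(D)=0$.

**Corollary 1.** *If $D$ implies $\ell\ge0$, then $\ell(F)\ge-n^42^n\|\ell\|_1F(D)$ for every polymatroid $F$. On the other hand, $D_k$ implies an inequality $\ell\ge0$ such that, for some data table,*

$$\ell(H)\le-\frac{2^k-1}{50}\,\|\ell\|_1\,H(D_k)<0.$$

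No such example can be built from linear rank functions. Here a *linear rank function* is $F(X)=\dim V_X$, where $V$ is a subspace of a product $\prod_{a\in A}E_a$ of finite-dimensional vector spaces and $V_X$ is its projection onto the coordinates in $X$.

**Proposition 1.** *If $F$ is a nonnegative combination of linear rank functions, then for every $D$ there is another such combination $G$ with $G(D)=0$ and $\|F-G\|\le F(D)$.*

This covers the rough set discernibility measure, which counts the pairs of objects discerned by $X$ (cf. [17]). A pair differing exactly on the attributes in $T$ contributes 1 if $X\cap T\ne\emptyset$ and 0 otherwise, which is a linear rank function.

## 4. Repairing an approximate network

**Proof of Proposition 1.** Since $F(D)$ is linear in $F$, it suffices to treat $F(X)=\dim V_X$. We use the linear version of the usual product of conditional distributions.

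The fibre of $V_{a\pi(a)}$ over $x\in V_{\pi(a)}$ has the form $\lambda_a(x)+K_a$, where $\lambda_a$ is linear and $K_a$ is a subspace of dimension $F(a|\pi(a))$. Extend $\lambda_a$ linearly to the product of the parents' spaces. Put

$$V^*=\{x: x_a\in\lambda_a(x_{\pi(a)})+K_a\text{ for all }a\},\qquad G(X)=\dim V^*_X.$$

Then $V\subseteq V^*$ and $\dim V^*=\sum_a\dim K_a=\dim V+F(D)$. Hence $0\le G-F\le F(D)$. Also $G(a|\pi(a))\le\dim K_a$, so $G(D)=0$. □

For general polymatroids we proceed in two steps. We first enforce the CI equations and then restore the polymatroid inequalities.

**Lemma 1.** *Let $F$ be a polymatroid with $F(D)=\varepsilon$. There is a set function $\tilde F$ with $\tilde F(\emptyset)=0$ and $0\le\tilde F-F\le n\varepsilon$, such that $\tilde F(a;b|S)=0$ whenever $a\perp b|S$.*

**Proof.** For $c\notin R$, let $\partial_cR$ be the smallest $K\subseteq R$ with $c\perp R\setminus K\,|\,K$. This graphical Markov boundary exists by the intersection property. We claim that

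$$c\perp a|R\quad\Longrightarrow\quad\partial_c(Ra)=\partial_cR. \tag{2}$$

By contraction, $\partial_cR$ separates $c$ from the rest of $Ra$, so it contains $\partial_c(Ra)$. Decomposition then gives the opposite inclusion.

Put $\varphi_c(S)=F(c|\partial_c(S_{<c}))$ if $c\in S$, and $\varphi_c(S)=0$ otherwise. Let $\tilde F=\sum_c\varphi_c$. By Theorem 1, for $c\in S$ we have $0\le\varphi_c(S)-F(c|S_{<c})\le\varepsilon$. Summing over $c\in S$ gives $0\le\tilde F-F\le n\varepsilon$.

Now let $a\perp b|S$, with $a<b$. We show that $\varphi_c(a;b|S)=0$ for every $c$. This is clear if $c\notin Sab$. It is also clear if $c<b$, because then $\varphi_c$ does not depend on the presence of $b$. If $c=b$, then (P2) gives $b\perp a|S_{<b}$, and (2) applies.

It remains to consider $c\in S$ with $c>b$. Put $R=S_{<c}$. By (P2), both $a\perp b|R$ and $a\perp b|Rc$ hold. By (P1) we have $a\perp c|R$ or $b\perp c|R$; the two cases are symmetric, so assume the first. Composition and weak union give $a\perp c|Rb$. By (2), $\varphi_c(Sa)=\varphi_c(S)$ and $\varphi_c(Sab)=\varphi_c(Sb)$. □

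Call a polymatroid $W$ a *reserve* for $D$ if $W(D)=0$ and $W(a;b|S)\ge1$ whenever $a\perp b|S$ fails. The parity construction used below goes back to completeness proofs for d-separation [6]. Sums of such rank functions appear in [15].

**Lemma 2.** *Every DAG has a reserve with $W(A)\le n^32^{n-3}$. Polytrees and decomposable DAGs have one with $W(A)\le n^4/4$.*

**Proof.** Suppose that an active path joins $a$ and $b$ given $S$. At each collider outside $S$, insert a detour along a shortest directed path to $S$ and back. The result is a walk whose collider occurrences are in $S$ and whose other occurrences are outside $S$. Take a shortest walk with this property. It visits $a$ and $b$ only at its ends, and each node of $S$ at most once.

The $l\le n-2$ colliders cut the walk into segments numbered $0,\dots,l$. Take independent fair bits $r_0,\dots,r_l$. Give $r_i$ to each non-collider occurrence in segment $i$, and $r_{i-1}\oplus r_i$ to the $i$-th collider. Each attribute holds the bits of its occurrences.

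The bit $r_i$ is created at the unique occurrence in its segment with no incoming edge of the walk. Every other bit is computed from the parents. Hence the distribution factorizes according to $D$. Its entropy satisfies $H(a;b|S)=1$ and $H(A)\le n$. Summing over the at most $\binom n22^{n-2}$ triples gives the first bound.

For the second bound we find a single distribution for each pair $a,b$ that serves all sets $S$ and has entropy at most $n^2/2$.

In a polytree, assign bits as above along the unique path from $a$ to $b$, if there is one, and copy the bit of each collider to all its descendants. A set $S$ that activates the path reveals exactly the colliders' bits, so $H(a;b|S)=1$.

In a decomposable DAG, d-separation coincides with separation in the skeleton [13]. Choose a set of edges uniformly among those with even degree at every node other than $a$ and $b$. Each attribute records which of its incident edges were chosen. This distribution factorizes over the skeleton, so $H(D)=0$, and $H(A)\le\binom n2$.

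The degrees of $a$ and $b$ have the same parity. If some path from $a$ to $b$ avoids $S$, switching its edges changes this parity and leaves the values on $S$ unchanged. Hence $H(a;b|S)\ge1$. □

**Proof of Theorem 2.** As in [4], we absorb violations by adding a function with enough slack. Let $\varepsilon=F(D)$, take $\tilde F$ and $W$ from Lemmas 1 and 2, and put

$$G(S)=\tilde F(S)+2n\varepsilon\,\big(W(S)+|S|\big).$$

If $a\perp b|S$, then $G(a;b|S)=0$ by Lemma 1 and by Theorem 1 applied to $W$. Otherwise $\tilde F(a;b|S)\ge-2n\varepsilon$ and $W(a;b|S)\ge1$, so $G(a;b|S)\ge0$. Likewise, $\tilde F(a|S)\ge-n\varepsilon$ gives $G(a|S)\ge0$. Thus $G$ is a polymatroid.

By the chain rule, each term of the last sum in (1) splits into terms $G(a;b|S)$ with $a\perp b|S$. Hence $G(D)=0$. Finally, $\|F-G\|\le(2nW(A)+3n^2)\varepsilon$, which gives both bounds for $n\ge2$. □

## 5. An inequality implied by a sparse network

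Fix $k\ge1$, and put $N=2^k$ and $m=N-1$. The DAG $D_k$ has edges $z\to b_0$ and $b_k\to y$ and, for $i=1,\dots,k$,

$$z\to a_i^0,\qquad z\to a_i^1,\qquad b_{i-1}\to u_i\to c_i^0\leftarrow b_i,\qquad b_{i-1}\to c_i^1\leftarrow b_i .$$

Its skeleton is a star centred at $z$, followed by a string of $k$ five-cycles and the final node $y$. Let $L$ be the set of the $2k$ nodes $a_i^\sigma$. We use two exponentially long sequences of attribute sets.

The first lies in $L$. List all binary words of length $k$ as $w^0,\dots,w^m$, with consecutive words differing in one position (a Gray code). Put

$$S_j=\{a_i^{\sigma}:\sigma=w^j_i,\ 1\le i\le k\}\quad(0\le j\le m),\qquad U_j=S_{j-1}\cup S_j\quad(1\le j\le m).$$

The only sets of the form $S_{j'}$ contained in $U_j$ are $S_{j-1}$ and $S_j$.

The second lies on the other side of $z$. For a binary word $q$ of length at most $k$, let $C_q$ contain $c_i^0$ for each $i$ with $q_i=0$, and both $u_i$ and $c_i^1$ for each $i$ with $q_i=1$. Identify words $p$ of length $k$ with $0,\dots,N-1$ in lexicographic order. Put

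$$T_{2p}=C_p,\qquad T_{2p+1}=C_p\,y,\qquad T_{2N}=\{b_0\}.$$

For a set function $G$, define

$$\alpha_j(t)=G(U_j;T_t)-G(S_{j-1};T_t),\qquad\beta_j(t)=G(U_j;T_t)-G(S_j;T_t),$$

$$\ell(G)=\sum_{j=1}^m\sum_{p=0}^{N-1}\big[\alpha_j(2p+2)-\alpha_j(2p+1)+\beta_j(2p+1)-\beta_j(2p)\big]. \tag{3}$$

**Lemma 3.** *Every polymatroid $G$ satisfies $\ell(G)\ge-2mN\,G(D_k)$. In particular, $D_k$ implies $\ell\ge0$.*

**Proof.** Each of $\alpha_j(t)$ and $\beta_j(t)$ has the form $G(a;T_t|S)$, with $aS\subseteq L$ not depending on $t$. Such a quantity cannot decrease when $T_t$ is enlarged. In particular, $\beta_j(2p+1)\ge\beta_j(2p)$.

For $T,T'$ disjoint from $L$, write $T\rightsquigarrow T'$ if $L\perp T\setminus T'\,|\,T'$. In that case the chain rule and Theorem 1 give

$$G(a;T|S)\le G(a;T'|S)+G(L;T\setminus T'|T')\le G(a;T'|S)+G(D_k). \tag{4}$$

If $p<N-1$, write $p=q01\cdots1$ with $q$ of length $i-1$, so that $p+1=q10\cdots0$. Then

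$$T_{2p+1}\ \rightsquigarrow\ C_{q0}\,b_i\ \rightsquigarrow\ C_q\,u_i\ \subseteq\ T_{2p+2}.$$

The first step discards $y$ and nodes of index greater than $i$. Every path from these to $L$ passes through the root $b_i$ and is blocked there.

The second step discards $c_i^0$ and $b_i$. Every path from these to $L$ passes through $u_i$ or $c_i^1$. The node $u_i$ is a non-collider in the conditioning set, and $c_i^1$ is a childless collider outside it. So these paths are blocked too.

If $p=N-1$, then $T_{2p+1}\rightsquigarrow\{b_0\}$ directly. In all cases (4) yields $\alpha_j(2p+2)-\alpha_j(2p+1)\ge-2G(D_k)$. □

Although (3) has $mN$ summands, almost everything in it cancels.

**Lemma 4.** *With $\omega(t)=G(S_m;T_t)-G(S_0;T_t)$, we have*

$$\ell(G)=\sum_{j=1}^m\big[\alpha_j(2N)-\alpha_j(0)\big]-\sum_{p=0}^{N-1}\big[\omega(2p+1)-\omega(2p)\big]. \tag{5}$$

*Consequently $\|\ell\|_1\le8N$.*

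**Proof.** The summand of (3) equals

$$\big[\alpha_j(2p+2)-\alpha_j(2p)\big]-\big[(\alpha_j-\beta_j)(2p+1)-(\alpha_j-\beta_j)(2p)\big].$$

The first bracket telescopes in $p$. The second telescopes in $j$, because $(\alpha_j-\beta_j)(t)=G(S_j;T_t)-G(S_{j-1};T_t)$. This proves (5).

Expand $G(S;T)=G(S)+G(T)-G(ST)$ in any bracket of (5). The terms $G(S)$ and $G(T)$ cancel, leaving four values with coefficients $\pm1$. Hence $\|\ell\|_1\le4(m+N)\le8N$. □

## 6. Case study: data far from every exact network

We now construct data that attain the bound of Lemma 3 up to a constant factor. A single small dependence between $z$ and $y$ will act for all $j$ and $p$ at once.

### 6.1. A slowly rotating observation

Given random variables $g_0,\dots,g_m$ and a real random variable $f$, write

$$v_j(f)=\operatorname{Var}\mathbb E[f|g_j],\qquad v_j^+(f)=\operatorname{Var}\mathbb E[f|g_{j-1},g_j].$$

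The next lemma uses the fact that $m$ small rotations can have a total effect of order one at a quadratic cost of order $1/m$. The same idea underlies the dragging of a quantum state by repeated projections [1].

**Lemma 5.** *There is a finite-valued random vector $\Theta=(g_0,\dots,g_m,\xi,\zeta)$, with rational values and probabilities, such that $\operatorname{Var}\zeta>0$ and*

$$Q:=\sum_{j=1}^m\big[v_j^+(\xi)-v_{j-1}(\xi)\big]-\tfrac12\big[v_m(\xi+\zeta)-v_0(\xi+\zeta)\big]<-0.19\,m\operatorname{Var}\zeta. \tag{6}$$

**Proof.** We start with independent standard Gaussians $\eta_0,\eta_1,\eta_2$. Let $\Delta=\pi/m$ and $R=m/3$, and put

$$g_j=\eta_0+\eta_1\cos j\Delta+\eta_2\sin j\Delta,\qquad\xi=R\eta_0,\qquad\zeta=-\eta_1.$$

Then $v_j(\xi)=R^2/2$. The average of $g_{j-1}$ and $g_j$ is $\eta_0$ plus independent noise of variance $\cos^2(\Delta/2)$. Their difference is independent of the pair formed by $\eta_0$ and this noise. Therefore

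$$v_j^+(\xi)-v_{j-1}(\xi)=\frac{R^2}{1+\cos^2(\Delta/2)}-\frac{R^2}2\le\frac{R^2\Delta^2}8.$$

Since $g_0=\eta_0+\eta_1$ and $g_m=\eta_0-\eta_1$, we have $v_0(\xi+\zeta)=(R-1)^2/2$ and $v_m(\xi+\zeta)=(R+1)^2/2$. Thus $\operatorname{Var}\zeta=1$ and

$$Q\le\frac{\pi^2R^2}{8m}-R=m\Big(\frac{\pi^2}{72}-\frac13\Big)<-0.196\,m.$$

Now round every coordinate of $\Theta$ down to a multiple of $2^{-r}$ and clip it to $[-r,r]$. As the integer $r$ grows, the rounded $\xi$ and $\zeta$ converge in $L^2$. The σ-fields of the rounded $g_j$, and of the rounded pairs, increase to the original ones. By martingale convergence, and because conditional expectation is a contraction in $L^2$, all variances in (6) converge. So (6) holds for large $r$. By continuity it survives a small change of the finitely many positive probabilities to rational numbers. □

### 6.2. The data table

Fix $\Theta$ from Lemma 5 and a rational $\delta>0$ with $|\delta\xi|<1$ and $|\delta\zeta|<1$ everywhere. The attributes are defined as follows.

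*The star.* We use the secret sharing scheme of [8]. Label the values of each $g_j$ by elements of a finite cyclic group. Independently for each $j$, choose $k$ shares uniformly subject to their sum being the label of $g_j$. Give one share to each attribute in $S_j$. The attribute $z$ holds $\Theta$ and all the shares.

*The signal and the noise.* Given $z$, draw independent bits $B_0,\dots,B_{N-1}$ and $\nu$ with

$$\Pr(B_p=1|z)=\frac{1+\delta\xi}2,\qquad\Pr(\nu=1|z)=\frac{1+\delta\zeta}2.$$

Regard these bits as elements of $\mathbb Z_3$. The attribute $b_0$ is the vector with coordinates $b_0(p)=B_p$.

*The five-cycles.* For $i\ge1$, let $b_i$ be a fresh uniform vector over $\mathbb Z_3$, indexed by the words $r$ of length $k-i$. Put

$$u_i(r)=b_{i-1}(0r),\qquad c_i^\sigma(r)=b_{i-1}(\sigma r)-b_i(r),\qquad y=b_k+\nu .$$

All probabilities are rational, so this is the distribution of a data table. Every attribute except $y$ is generated from its parents and fresh randomness. The same becomes true of $y$ if we add the edge $z\to y$. Placing $y$ last in (1), we get

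$$H(D_k)=H(\nu)-H(\nu|\Theta)=I(\nu;\Theta), \tag{7}$$

where $I$ denotes mutual information.

Put $\rho=\delta^2/(2\ln2)$. In the estimates below, $k$ and $\Theta$ are fixed and $\delta\to0$.

**Lemma 6.** *Let $(S,v)$ be $(S_j,v_j)$ or $(U_j,v_j^+)$. Then*

$$\begin{aligned}
H(S;T_{2p})&=\rho\,p\,v(\xi)+O(\delta^3)&&(0\le p\le N),\\
H(S;T_{2p+1})&=\rho\,\big(p\,v(\xi)+\tfrac12v(\xi+\zeta)\big)+O(\delta^3)&&(0\le p<N),\\
H(D_k)&=\rho\operatorname{Var}\zeta+O(\delta^3).
\end{aligned}$$

**Proof.** We first identify what each set reveals. Any proper subset of the shares of a secret is uniform and independent of the secret. Hence $S$ carries the same information as $g$ together with uniform shares independent of $\Theta$, $\nu$ and all the $b_i$. Here $g=g_j$ for $S=S_j$, and $g=(g_{j-1},g_j)$ for $S=U_j$.

Fix $p<N$ and let $V=(c_1^{p_1},\dots,c_k^{p_k})$. For each value of $b_0$, the map $(b_1,\dots,b_k)\mapsto V$ is a bijection. So $V$ is uniform and independent of $(z,b_0,\nu)$. By induction on $i$, the difference $b_0(p_1\cdots p_ir)-b_i(r)$ is a function of $V$.

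Given $V$, observing $u_i$ is therefore equivalent to observing all $B_q$ whose index $q$ begins with $p_1\cdots p_{i-1}0$. As $i$ ranges over the positions with $p_i=1$, these are exactly the indices $q<p$. Similarly, given $V$, observing $y$ is equivalent to observing $B_p+\nu$. Hence

$$H(S;T_{2p})=I\big(g;(B_q)_{q<p}\big),\qquad H(S;T_{2p+1})=I\big(g;(B_q)_{q<p},B_p+\nu\big). \tag{8}$$

The first formula also holds for $p=N$.

We now use the standard quadratic expansion of divergence (see, e.g., [2]). On a finite set, a distribution with density $1+\delta f+O(\delta^2)$ relative to a fixed reference distribution has divergence $\rho\,\mathbb E f^2+O(\delta^3)$ from it. Take as reference the law of the observation at $\delta=0$, and put $s_q=2B_q-1$ and $\tau=B_p+\nu-1$, computed in the integers. Under this law the $s_q$ and $\tau$ are independent and centred, with variances $1$ and $1/2$, respectively.

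Conditionally on $g$, the second observation in (8) has density

$$1+\delta\Big(\mathbb E[\xi|g]\sum_{q<p}s_q+\mathbb E[\xi+\zeta|g]\,\tau\Big)+O(\delta^2).$$

Its unconditional density has the same form, with unconditional expectations. Mutual information is the mean divergence of the conditional law from the reference, minus the divergence of the unconditional law. This gives the second formula of the lemma. The first follows by omitting $\tau$, and the third by the same calculation applied to (7). □

### 6.3. Proofs of Theorem 3 and Corollary 1

Substituting Lemma 6 into (5) gives

$$\ell(H)=\rho NQ+O(\delta^3).$$

By (6) and the last formula of Lemma 6, all sufficiently small rational $\delta>0$ satisfy

$$H(D_k)>0,\qquad\ell(H)\le-0.19\,mN\,H(D_k). \tag{9}$$

Since $\|\ell\|_1\le8N$ and $0.19/8>1/50$, this and Lemma 3 prove the second part of Corollary 1. The first part follows from Theorem 2, because $\ell(F)\ge\ell(G)-\|\ell\|_1\|F-G\|$.

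Now let $\varepsilon>0$. Choose $\delta$ so small that also $H(D_k)\le\varepsilon$. Take $\lfloor\varepsilon/H(D_k)\rfloor$ independent copies of the distribution, with each attribute holding the tuple of its copies. This is again a data table, and all entropies are multiplied by the number of copies. So (9) still holds, adding $z\to y$ still gives an exact BN, and now $\varepsilon/2<H(D_k)\le\varepsilon$.

Let $G$ be a polymatroid with $G(D_k)\le\varepsilon/100$. Lemmas 3 and 4 and inequality (9) give

$$8N\|H-G\|\ge\ell(G)-\ell(H)\ge mN\Big(\frac{0.19}2-\frac2{100}\Big)\varepsilon=0.075\,mN\varepsilon .$$

Hence $\|H-G\|\ge m\varepsilon/120$, which proves Theorem 3. □

## 7. Conclusions

An ε-approximate BN certifies each of its CI statements up to ε, yet the entropy function of the data may be $2^{\Theta(n)}\varepsilon$ away from every polymatroid for which the network is exact. This already happens when one edge is deleted from an exact network and the remaining cycles are edge-disjoint. For polytrees and decomposable networks the loss is at most polynomial, and for the discernibility measure there is none.

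Several questions remain open. Our bounds place the base of the exponential between $2^{1/6}$ and $2$. The lower bound uses large domains, and we do not know the growth for binary attributes. We also do not know whether some finite constant allows an entropy function to be repaired within the closure of the entropy functions. Finally, the general degrees of conditional dependence of [18] leave more room for repair than polymatroids do, and they may admit a polynomial bound.
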